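\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Tr}{\mathop{\bf Tr}}
\newcommand{\diag}{\mathop{\bf diag}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\tO}{\widetilde O}

\title{Sparse covariance selection in nearly linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate an $n\times n$ inverse covariance matrix by $\ell_1$-penalized maximum likelihood, with or without bounds on its eigenvalues. The penalty and the bounds are fixed, and the sample variances are bounded. We first show that a sparse feasible matrix with any fixed error per variable can be computed in $\tO(n^2)$ operations, whatever the conditioning or the sparsity pattern of the solution. We then show that, for finite positive bounds, fast matrix multiplication gives absolute accuracy $\epsilon$ in $\tO(n^{3+\eta}/\sqrt\epsilon)$ operations for every $\eta>0$. Both algorithms are randomized first-order methods.
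\end{abstract}

\section{Introduction}
Covariance selection \cite{Demp} fits a Gaussian model whose inverse covariance matrix has many zeroes. Given a sample covariance matrix $\Sigma\succeq0$ of order $n$, d'Aspremont, Banerjee and El Ghaoui \cite{dBE} compute such a model by solving
\begin{equation}\label{eq:main}
\begin{array}{ll}
\mbox{minimize} & F(X):=-\log\det X+\langle\Sigma,X\rangle+\rho\sum_{i,j}|X_{ij}|\\
\mbox{subject to} & \alpha I\preceq X\preceq\beta I
\end{array}
\end{equation}
over positive definite matrices $X$, where $\rho>0$ and $0\le\alpha<\beta\le\infty$. The case $\alpha=0$, $\beta=\infty$ is known as the graphical lasso. Their main result is that accuracy $\epsilon$ costs $O(n^{4.5}/\epsilon)$ operations for fixed $\rho$ and $0<\alpha<\beta<\infty$. They regard the $O(n^3)$ cost of one dense inversion as a floor for any method.

Here we ask how much of this cost remains when the variances $\Sigma_{ii}$ are bounded, as they are for a correlation matrix. The objective then varies on the scale $n$, so there are two natural targets. For an error $\epsilon=\delta n$ with $\delta$ fixed, we bring the cost down to $\tO(n^2)$, which is nearly linear in the size of $\Sigma$ (Theorem~\ref{th:linear}). This holds for all $\alpha$ and $\beta$, including the graphical lasso. For smaller errors, in the parameter range of the main result of \cite{dBE}, we obtain $\tO(n^{3+\eta}/\sqrt\epsilon)$ for every $\eta>0$ (Theorem~\ref{th:cubic}).

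The best first-order bound we know in the literature for (\ref{eq:main}) with active eigenvalue bounds is due to Lu \cite{Lu}. His method takes $\sqrt2\rho\beta n/\sqrt\epsilon$ iterations with one eigenvalue decomposition each. This is $O(n^4/\sqrt\epsilon)$ operations, or $\tO(n^{\omega+1}/\sqrt\epsilon)$ if matrices are multiplied in $O(n^\omega)$ operations. For the graphical lasso there are also block-coordinate \cite{FHT}, alternating linearization \cite{SMG} and proximal Newton \cite{QUIC} methods. The proximal gradient methods of \cite{GISTA,GAMA} converge linearly, at a rate governed by the condition number of the solution. In the worst case, each of these methods spends at least the cost of a dense inversion on an iteration or a sweep. Monte Carlo estimates of the inverse are used in \cite{AMC}. Zhang, Fattahi and Sojoudi \cite{ZFS} obtain linear time when thresholding $\Sigma$ reveals the support of the solution and the thresholded matrix has a sparse Cholesky factor. Theorem~\ref{th:linear} needs no such structure.

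Section~\ref{s:setup} fixes the assumptions and proves two lemmas on the feasible set. Section~\ref{s:algos} gives the two algorithms, with credit for the techniques they borrow. Section~\ref{s:disc} compares the bounds and states their limits.

\section{Problem setup}\label{s:setup}
\subsection{Accuracy and cost}
We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $\|\cdot\|_1$, $\|\cdot\|_\infty$ for the entrywise norms. The projection of a symmetric matrix $M$ on the positive semidefinite cone is $M_+$. We set
\[
\psi(X)=\langle\Sigma,X\rangle+\rho\|X\|_1 .
\]
The parameters $\rho,\alpha,\beta$ and a bound $\sigma$ on the variances are fixed, and implied constants may depend on them. The notation $\tO$ also hides powers of $\log(n+1/\epsilon)$. We assume $n\ge2$.

Since $F(X)\ge-\log\det X+\rho\Tr X$, problem (\ref{eq:main}) has a unique solution $X^\star$, with value $F^\star\ge n(1+\log\rho)$. A fixed feasible multiple of $I$ therefore has error $O(n)$. By first-order optimality, $F(X)-F^\star$ is at least the Bregman divergence of $-\log\det$, that is, twice the Kullback--Leibler divergence between the Gaussian models with inverse covariances $X^\star$ and $X$. An error $\delta n$ thus guarantees a divergence of at most $\delta/2$ per variable.

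We count exact real operations, including comparisons, elementary functions and random draws. ``With high probability'' means with failure probability $(n+1/\epsilon)^{-c}$, for a constant $c$ as large as we wish. Both algorithms make a number of draws polynomial in $n+1/\epsilon$, each independent of the past. By a union bound, we may argue as if none of them fails.

\subsection{Size of the solution, feasibility}
Put $b=\beta-\alpha$ and $X=\alpha I+B$. Up to an additive constant, (\ref{eq:main}) becomes
\[
\mbox{minimize}\quad H(B):=-\log\det(\alpha I+B)+\psi(B)\quad\mbox{subject to}\quad 0\preceq B\preceq bI .
\]
Let $B^\star$ be the solution and $H^\star=H(B^\star)$. The first lemma extends a bound that \cite{dBE} gives for $\alpha=0$, $\beta=\infty$.

\begin{lemma}\label{l:size}
We have $\|B^\star\|_1\le R:=n/\rho$.
\end{lemma}
\begin{proof}
The matrix $tB^\star$ is feasible for $0<t\le1$, so the derivative of $H(tB^\star)$ at $t=1$ is nonpositive. Hence $\rho\|B^\star\|_1\le\psi(B^\star)\le\Tr((\alpha I+B^\star)^{-1}B^\star)\le n$.
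\end{proof}

A violation of the upper bound can be repaired by a diagonal scaling, at a price that depends on a trace.

\begin{lemma}\label{l:repair}
Let $b<\infty$ and $\Sigma_{ii}\le\sigma$ for all $i$. Suppose $0\prec A\preceq bI+Z$, where $Z=\diag(z_i)\succeq0$ has trace $z$, and let $D=(I+Z/b)^{-1/2}$. Then $0\prec DAD\preceq bI$ and
\[
H(DAD)\le H(A)+(\sigma+1/b)z+2\sigma\sqrt{z\|A\|_1}.
\]
\end{lemma}
\begin{proof}
Feasibility follows from $D(bI+Z)D=bI$. Since $D\preceq I$, we have $\|DAD\|_1\le\|A\|_1$ and $\alpha I+DAD\succeq D(\alpha I+A)D$. The term $-\log\det$ therefore grows by at most $\sum_i\log(1+z_i/b)\le z/b$. Next,
\[
\|\Sigma^{1/2}(I-D)A^{1/2}\|_F^2\le\sum_i\Sigma_{ii}(1-D_{ii})^2(b+z_i)
=\sum_i\Sigma_{ii}\big(\sqrt{b+z_i}-\sqrt b\big)^2\le\sigma z .
\]
The triangle inequality gives $\langle\Sigma,DAD\rangle^{1/2}\le\langle\Sigma,A\rangle^{1/2}+\sqrt{\sigma z}$. Square this and use $\langle\Sigma,A\rangle\le\sigma\|A\|_1$.
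\end{proof}

\section{Algorithms}\label{s:algos}
The first algorithm works in the $\ell_1$ ball of Lemma~\ref{l:size} and factors no matrix. The second works in the Frobenius norm and computes most of its gradients in low rank. Notation introduced below is local to each subsection.

\subsection{Multiplicative weights}
\begin{theorem}\label{th:linear}
Fix $\rho,\sigma>0$ and $0\le\alpha<\beta\le\infty$. Let $p=1$ if $\beta=\infty$ and $p=2$ otherwise. Given $0<\delta<1$ and $\Sigma\succeq0$ with $\Sigma_{ii}\le\sigma$ for all $i$, the algorithm below uses
\[
\tO(n^2\delta^{-12p})
\]
operations and $O(n^2)$ memory. With probability at least $1-1/n$, it returns a feasible matrix $X$ with $F(X)\le F^\star+\delta n$ and $\tO(n\delta^{-2p})$ nonzero entries.
\end{theorem}

Only ordinary matrix-vector products are used. The difficulty is that separating an iterate from the semidefinite cone by an eigenvector $v$ may have a poor margin relative to $\|vv^T\|_\infty$, which is the norm that matters on an $\ell_1$ ball. We show that either a cut with a dimension-free margin exists, up to a logarithm, or the iterate is close in $\|\cdot\|_1$ to a matrix that is well conditioned after diagonal scaling.

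\paragraph{Online format}
Let $G_1,\dots,G_T$ be symmetric matrices with $\|G_t\|_\infty\le1$, chosen adaptively. Put $\lambda=\sqrt{2\log(2n^2)/T}$, $L_t=\sum_{u<t}G_u$, and
\begin{equation}\label{eq:hedge}
(B_t)_{ij}=-R\,\frac{\sinh(\lambda(L_t)_{ij})}{\sum_{k,l}\cosh(\lambda(L_t)_{kl})}.
\end{equation}
This is the exponential weights method on the $2n^2$ matrices $\pm R(e_ie_j^T+e_je_i^T)/2$. Their convex hull is the symmetric $\ell_1$ ball of radius $R$, which contains $B_t$ and $B^\star$. The standard regret bound \cite[Th.~2.2]{CL} reads
\begin{equation}\label{eq:regret}
\sum_{t=1}^T\langle G_t,B_t-B^\star\rangle\le R\sqrt{2T\log(2n^2)} .
\end{equation}
As in Polyak's method \cite{Pol}, each $G_t$ will be either a feasibility cut or a subgradient.

\paragraph{Parameters and sketches}
Let $0<\gamma\le1/4$ be a small constant multiple of $\delta^p$, and set
\[
q=\lceil\gamma^{-1}\log(4n)\rceil,\qquad \xi=\frac{\gamma^2}{16q},\qquad
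T=\Big\lfloor\frac{2\log(2n^2)}{(\rho\xi)^2}\Big\rfloor+1=\tO(\gamma^{-6}).
\]
The right side of (\ref{eq:regret}) is then less than $T\xi n$.

A sketch of width $k$ is an $n\times k$ matrix $\Omega$ with independent uniform entries $\pm k^{-1/2}$. If $k\ge n$ we take $\Omega=I$ instead. For a fixed $E\succeq0$, width $O(\eta^{-2}\log(n/\pi))$ ensures $|\Tr(\Omega^TE\Omega)-\Tr E|\le\eta\Tr E$ with probability $1-\pi$ \cite{AT}.

\paragraph{Algorithm}
For $t=1,\dots,T$, perform steps 1 to 4, then finish with step 5.
\begin{enumerate}
\item Form $B=B_t$. Let $\Delta=\diag(d_i)$, where $d_i=1+\sum_j|B_{ij}|$, increased by $b$ if $b<\infty$. Thus $n\le\Tr\Delta=O(n)$.
\item Apply the test of Lemma~\ref{l:test} to $M=B$ and, if $b<\infty$, to $M=bI-B$. If the first test returns a cut $P$, set $G_t=-P$. Failing that, if the second returns a cut $P$, set $G_t=P$. In both cases go to the next $t$.
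\item Otherwise let $S$ be the intersection of the returned sets, and $\bar S$ its complement. Form the block-diagonal matrix
\[
A=(B_{SS}+3\gamma\Delta_{SS})\oplus\Delta_{\bar S\bar S},
\]
and obtain from it a feasible candidate $\hat B_t$.
\item Compute a symmetric $\widetilde W$ within $\gamma$ of $W=(\alpha I+A)^{-1}$ in every entry. Set $G_t=\theta(\Sigma+\rho\,\mathrm{sign}(B)-\widetilde W)$, where $\theta=(\sigma+\rho+2/\gamma)^{-1}$.
\item Average the candidates, sparsify the average, and add $\alpha I$.
\end{enumerate}

\paragraph{Step 2}
The test is an approximate Grothendieck--Pietsch factorization, in the spirit of \cite{Tro09}. The treatment of large diagonal entries follows the MaxCut oracle of Arora and Kale \cite{AK}, scaling by row sums is used in \cite{LP}, and deletion according to a spectral score is a form of filtering \cite{DHL}.

\begin{lemma}\label{l:test}
Let $M$ be symmetric and $\Delta=\diag(d_i)\succ0$, with $d_i\ge\sum_j|M_{ij}|$. In $\tO(n^2\gamma^{-6})$ operations one finds, with high probability, one of the following:
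\begin{itemize}
\item[(a)] a cut, that is, a matrix $P\succeq0$ with $\|P\|_\infty\le1$ and $\langle P,M\rangle\le-\xi\Tr\Delta$;
\item[(b)] a set $S$ with $M_{SS}\succeq-2\gamma\Delta_{SS}$ and $\sum_{i\notin S}d_i\le\gamma\Tr\Delta$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $\hat M=\Delta^{-1/2}M\Delta^{-1/2}$ and $K=4q/\gamma$. The matrices $\Delta\pm M$ are diagonally dominant, so $\|\hat M\|\le1$. We start with $S=\{1,\dots,n\}$ and proceed in rounds. Let $N$ be $I-\hat M$ with the rows and columns outside $S$ set to zero, and let $\phi=\Tr N^{2q}$. Note that $0\preceq N\preceq2I$.

In each round, compute $V=N^q\Omega$ for a new sketch of width $\tO(\gamma^{-2})$. We may assume that the squared row norms $\|V_i\|^2$ estimate $(N^{2q})_{ii}$, and that $\Tr(V^TNV)$ estimates $\Tr N^{2q+1}$, all within a factor $1\pm\gamma/10$.

If $\|V\|_F^2\le2n(1+\gamma)^{2q}$, return $S$. In this case
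\[
\|N\|\le\phi^{1/2q}\le(4n)^{1/2q}(1+\gamma)\le e^{\gamma/2}(1+\gamma)\le1+2\gamma,
\]
which is the matrix inequality in (b).

Otherwise $\phi\ge n(1+\gamma)^{2q}$, and the power mean inequality gives $\Tr N^{2q+1}\ge\phi(\phi/n)^{1/2q}\ge(1+\gamma)\phi$. For $U=V/\|V\|_F$ we get $\Tr(U^TNU)\ge1+\gamma/2$. The rows of $U$ outside $S$ vanish, so $\Tr(U^T\hat MU)\le-\gamma/2$. Define
\[
J=\{i:\ \|U_i\|^2>Kd_i/\Tr\Delta\},\qquad w=\sum_{i\in J}\|U_i\|^2 .
\]
If $w\le\gamma^2/64$, let $U'$ be $U$ with the rows in $J$ set to zero. This changes $\Tr(U^T\hat MU)$ by at most $2\sqrt w\le\gamma/4$. Return
\[
P=\frac{\Tr\Delta}{K}\,\Delta^{-1/2}U'U'^T\Delta^{-1/2}.
\]
Then $P\succeq0$, $P_{ii}\le1$ and $\langle P,M\rangle\le-\gamma\Tr\Delta/(4K)=-\xi\Tr\Delta$, which is (a).

If $w>\gamma^2/64$, delete $J$ from $S$ and start a new round. Jensen's inequality gives $(u^TNu)^{2q}\le u^TN^{2q}u$ for unit vectors $u$. Summing over an orthonormal eigenbasis of the remaining principal submatrix shows that the new value of $\phi$ is at most
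\[
\sum_{i\notin J}(N^{2q})_{ii}\le(1-w/2)\phi .
\]
Initially $\phi\le4^qn$, and $\phi\ge n$ before every deletion. The values of $w$ over all deletions therefore sum to at most $2q\log4+1\le4q$. A deletion removes weight $\sum_{i\in J}d_i\le w\Tr\Delta/K$, so the total weight removed is at most $\gamma\Tr\Delta$. There are at most $256q/\gamma^2+1$ rounds, each with $\tO(q\gamma^{-2})$ matrix-vector products.
\end{proof}

Since $0\preceq B^\star\preceq bI$, an iteration that ends in step 2 satisfies
\begin{equation}\label{eq:cut}
\langle G_t,B_t-B^\star\rangle\ge\xi n .
\end{equation}

\paragraph{Step 3}
The indices in $\bar S$ have total weight at most $2\gamma\Tr\Delta$. Part (b) of the lemma and diagonal dominance give
\begin{equation}\label{eq:A}
\gamma\Delta\preceq A\preceq2\Delta,\qquad \|A-B\|_1\le9\gamma\Tr\Delta=O(\gamma n).
\end{equation}
In particular $\|A\|_1=O(n)$. If $b=\infty$, take $\hat B_t=A$. Otherwise $A\preceq bI+Z$ for $Z=5\gamma\Delta_{SS}\oplus\Delta_{\bar S\bar S}$, whose trace is $O(\gamma n)$, and we take $\hat B_t=DAD$ from Lemma~\ref{l:repair}. In both cases $\hat B_t$ is feasible and
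\begin{equation}\label{eq:cand}
\|\hat B_t\|_1=O(n),\qquad H(\hat B_t)\le H(A)+O(\gamma^{1/p}n).
\end{equation}

\paragraph{Step 4}
By (\ref{eq:A}) and $\Delta\succeq I$, we have $\|W\|\le1/\gamma$, and the spectrum of $\Delta^{-1/2}(\alpha I+A)\Delta^{-1/2}$ lies in $[\gamma,\alpha+2]$. Truncating the Neumann series for the inverse of the latter matrix, then undoing the scaling, defines a symmetric $W'$ with $\|W'-W\|\le\gamma/2$. It can be applied to a vector in $\tO(n^2/\gamma)$ operations.

Take a sketch of width $k$. Conditionally on row $j$ of $\Omega$, the entry $(W'\Omega\Omega^T-W')_{ij}$ is a weighted sum of independent signs, with variance at most $\|W'\|^2/k$. By Hoeffding's inequality, $k=\tO(\gamma^{-4})$ makes all these entries at most $\gamma/2$ in modulus with high probability. Let $\widetilde W$ be the symmetric part of $W'\Omega\Omega^T$. It costs $\tO(n^2\gamma^{-5})$ operations, and $\|G_t\|_\infty\le1$.

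We now compare $B$ with $B^\star$. The matrix $\Sigma+\rho\,\mathrm{sign}(B)$ is a subgradient at $B$ of $\psi$, which is $(\sigma+\rho)$-Lipschitz for $\|\cdot\|_1$. Hence
\[
\langle\Sigma+\rho\,\mathrm{sign}(B),B-B^\star\rangle\ge\psi(A)-\psi(B^\star)-O(\gamma n).
\]
The matrix $W$ has the block structure of $A$ and is diagonal on $\bar S$, so
\[
\langle W,A-B\rangle=3\gamma\sum_{i\in S}W_{ii}d_i+\sum_{i\in\bar S}W_{ii}(d_i-B_{ii})\ge0 .
\]
With the convexity of $-\log\det$, this gives
\[
-\langle W,B-B^\star\rangle\ge-\langle W,A-B^\star\rangle\ge-\log\det(\alpha I+A)+\log\det(\alpha I+B^\star).
\]
Replacing $W$ by $\widetilde W$ changes the left side by at most $2\gamma R$. Adding the two bounds and using (\ref{eq:cand}), we obtain
\begin{equation}\label{eq:prod}
\langle G_t,B_t-B^\star\rangle\ge\theta\big(H(\hat B_t)-H^\star-O(\gamma^{1/p}n)\big).
\end{equation}

\paragraph{Step 5}
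Let $\mathcal T$ be the set of iterations that produce a candidate. By (\ref{eq:regret}) and (\ref{eq:cut}),
\[
\sum_{t\in\mathcal T}\langle G_t,B_t-B^\star\rangle<|\mathcal T|\,\xi n ,
\]
so $\mathcal T$ is not empty. Since $\xi/\theta=O(\gamma)$, inequality (\ref{eq:prod}) and convexity show that the average $\bar B$ of the candidates satisfies
\[
H(\bar B)\le H^\star+O(\gamma^{1/p}n).
\]
It is also feasible and positive definite, with $\|\bar B\|_1=O(n)$.

We sparsify it by entry sampling \cite{AM}. Redefine $d_i=1+\sum_j|\bar B_{ij}|$ and $\Delta=\diag(d_i)$, and let $s=\tO(\gamma^{-2})$ be large enough. Keep the diagonal. Keep each off-diagonal pair independently with probability
\[
\pi_{ij}=\min\{1,\ s|\bar B_{ij}|/\min(d_i,d_j)\},
\]
dividing it by $\pi_{ij}$ if it is kept. Call the result $B'$. Since $\sum_{i<j}\pi_{ij}\le sn$, it has $O(sn)$ nonzero entries with high probability.

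Bernstein's inequality \cite{Tro12} bounds by $2n\exp(-x^2/(2v+2ux/3))$ the probability that a sum of independent centered symmetric matrices has norm at least $x$. Here $u$ bounds the norms of the terms, and $v$ bounds the norm of the sum of their second moments. For $\Delta^{-1/2}(B'-\bar B)\Delta^{-1/2}$ we can take $u=v=1/s$. For the scalar $(\|B'\|_1-\|\bar B\|_1)/\Tr\Delta$ we can take $u=v=2/s$. Both are therefore at most $\gamma$ in norm with high probability.

It follows that $A'=B'+\gamma\Delta$ satisfies $\bar B\preceq A'\preceq\bar B+2\gamma\Delta$ and $\|A'\|_1\le\|\bar B\|_1+2\gamma\Tr\Delta$. Hence $H(A')\le H(\bar B)+O(\gamma n)$. If $b<\infty$, we apply Lemma~\ref{l:repair} once more with $Z=2\gamma\Delta$, which preserves the support.

\paragraph{Complexity estimate}
The output is feasible and has error $O(\gamma^{1/p}n)$, which is at most $\delta n$ by the choice of $\gamma$. There are $\tO(\gamma^{-6})$ iterations, each costing $\tO(n^2\gamma^{-6})$ operations. We store $L_t$, the running sum of the candidates, and a constant number of other matrices of order at most $n$. This proves Theorem~\ref{th:linear}. \qed

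\subsection{Multilevel smooth optimization}
Let $2<\omega\le3$ be such that matrices of order $n$ can be multiplied in $O(n^\omega)$ operations by a recursive bilinear algorithm. Inversion, rank-revealing factorization and Cholesky factorization then have the same order of cost \cite{BH,IMH}. Multiplying an $n\times n$ matrix by an $n\times k$ matrix, or finding an orthonormal basis for the range of the latter, costs $O(n^2k^{\omega-2})$.

\begin{theorem}\label{th:cubic}
Fix $\rho,\sigma,\eta>0$ and $0<\alpha<\beta<\infty$. Given $0<\epsilon\le n$ and $\Sigma\succeq0$ with $\Tr\Sigma\le\sigma n$, the algorithm below uses
\[
\tO\Big(\frac{n^{3+\eta}+n^{\omega+1/2+\eta}}{\sqrt\epsilon}\Big)
\]
operations and $\tO(n^2)$ memory. With probability at least $1-1/n$, it returns a feasible matrix $X$ with $F(X)\le F^\star+\epsilon$.
\end{theorem}

One may take $\omega=2.372$ \cite{VXXZ}, and then the first term dominates. Fix an integer $m\ge\max(2,1/\eta)$. Constants and the powers of logarithms may depend on $m$.

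We replace the eigenvalue constraint by $m$ penalties of increasing stiffness, and nest accelerated methods so that the softer penalties are differentiated less often. Such nesting is known as gradient sliding \cite{LO,Iva}. Smooth methods using only a few eigenvectors appear in \cite{dA,dK}, and low-rank maintenance of an inverse slack matrix in \cite{JKLPS}. The point of our construction is that each penalty bounds the rank of the gradient of the next one, in the worst case.

\paragraph{Quadratic format}
On the feasible set, the Hessian of $-\log\det$ lies between $\beta^{-2}$ and $\alpha^{-2}$. Starting from a feasible multiple of $I$, let $X_{k+1}$ minimize
\[
-\langle X_k^{-1},X\rangle+\frac1{2\alpha^2}\|X-X_k\|_F^2+\psi(X)
\]
over the feasible set, up to an error $\epsilon\chi/2$, where $\chi=\alpha^2/\beta^2$. Comparison with the point $X_k+\chi(X^\star-X_k)$ gives the usual estimate
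\[
F(X_{k+1})-F^\star\le(1-\chi)(F(X_k)-F^\star)+\epsilon\chi/2 .
\]
So $\tO(1)$ such steps suffice. Substitute $X=\frac{\alpha+\beta}2I+\frac b2Z$, and note that the penalty is linear in the diagonal of $X$. After multiplication by a constant, each step has the form
\begin{equation}\label{eq:quad}
\mbox{minimize}\quad G(Z):=\tfrac12\|Z\|_F^2+\langle C,Z\rangle+h(Z)\quad\mbox{subject to}\quad\|Z\|\le1 .
\end{equation}
Here $h$ is a nonnegative multiple of $\sum_{i\ne j}|Z_{ij}|$, and
\[
C=-Z_k+(2\alpha^2/b)(\Sigma+\rho I-X_k^{-1}).
\]
Thus $\|C\|_*\le\tau$ for a known $\tau$ with $n\le\tau=O(n)$. If $G^\star$ is the optimal value, then $G(0)-G^\star\le\tau$. It is therefore enough to describe a \emph{phase}, which turns a feasible point with error at most $\Gamma\le\tau$ into one with error at most $\Gamma/2$. There are $\tO(1)$ phases, and $1/\Gamma=O(1/\epsilon)$ in each.

\paragraph{Penalties and related parameters}
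Set
\[
s=\frac{\Gamma}{16m\tau},\qquad K=2n^{1/m},\qquad \Lambda=\frac{2^m\tau}{s}=O(n^2/\Gamma).
\]
Let $\mu_1=1$ and, for $1\le\ell\le m$,
\[
\mu_{\ell+1}=\Lambda K^{\ell-m},\qquad L_\ell=\mu_{\ell+1}-\mu_\ell,\qquad t_\ell=1+2\ell s,\qquad r_\ell=K^{m-\ell+1}.
\]
Since $\Lambda\ge K^m$, we have $L_\ell\ge\mu_{\ell+1}/2$. Let $\mathcal B_\ell=\{Z:\|Z\|\le t_\ell\}$ and, with distances in the Frobenius norm,
\[
g_\ell(Z)=\frac{L_\ell}2\dist(Z,\mathcal B_\ell)^2,\qquad
\nabla g_\ell(Z)=L_\ell\big((Z-t_\ell I)_+-(-Z-t_\ell I)_+\big).
\]
The function $g_\ell$ is convex and its gradient is $L_\ell$-Lipschitz. Define $\Phi_1=G+\sum_\ell g_\ell$, and let $\gap_1=\Phi_1-\min\Phi_1$.

Given $Z$, let $\bar Z=Z/\max(1,\vartheta)$, where $\|Z\|\le\vartheta\le\|Z\|+s$. Such a $\vartheta$ is found by bisection with Cholesky tests. Shrinking $Z$ does not increase $\|Z\|_F$ or $h(Z)$. So, with $u=(\|Z\|-t_m)_+$,
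\[
G(\bar Z)\le G(Z)+\tau u+(2m+1)\tau s .
\]
Since $L_m\ge2\tau/s$, we have $\tau u\le L_mu^2/4+\tau^2/L_m\le g_m(Z)/2+\tau s/2$. Therefore
\[
G^\star\le G(\bar Z)\le\Phi_1(Z)-\tfrac12\sum_\ell g_\ell(Z)+\Gamma/4 .
\]
Also $\min\Phi_1\le G^\star$. Hence the starting point of the phase has $\gap_1\le2\Gamma$, and every $Z$ satisfies
\begin{equation}\label{eq:pen}
\big(G(\bar Z)-G^\star\big)+\tfrac12\sum_\ell g_\ell(Z)\le\gap_1(Z)+\Gamma/4 .
\end{equation}
To complete the phase, we only need to reach $\gap_1\le\Gamma/4$.

\paragraph{Algorithm}
A call at level $\ell$ receives a matrix $C_\ell$, with $C_1=C$, and a starting point $Z_0$. It approximately minimizes
\[
\Phi_\ell(Z)=\frac{\mu_\ell}2\|Z\|_F^2+\langle C_\ell,Z\rangle+h(Z)+\sum_{j\ge\ell}g_j(Z).
\]
Write $\gap_\ell=\Phi_\ell-\min\Phi_\ell$, and set
\[
\Gamma_\ell=2\cdot20^{\ell-1}\Gamma,\qquad \xi_\ell=\frac{\Gamma}{4\cdot64^{\ell-1}\mu_\ell}.
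\]
At level $m+1$ the minimizer is given by soft thresholding. At level $\ell\le m$, put $a=\sqrt{\mu_\ell/\mu_{\ell+1}}$ and $V_0=Z_0$. Perform $N_\ell=\lceil(2/a)\log(4\Gamma_\ell/\xi_\ell)\rceil$ iterations of the following form of Nesterov's method \cite{Nes}, and return the last iterate.
\begin{enumerate}
\item Form the query point $Y=(Z_k+aV_k)/(1+a)$.
\item Compute a symmetric $D$ with $\|D-\nabla g_\ell(Y)\|_F^2\le\xi_{\ell+1}$.
\item Obtain $Z_{k+1}$ from a call at level $\ell+1$, started at $Z_k$, with $C_{\ell+1}=C_\ell+D-L_\ell Y$.
\item Set $V_{k+1}=Z_k+(Z_{k+1}-Z_k)/a$.
\end{enumerate}

\paragraph{Convergence}
We first analyze the method assuming that step 2 is carried out as stated.

\begin{lemma}\label{l:nest}
Every call at level $\ell$ starts with $\gap_\ell\le\Gamma_\ell$ and ends with $\gap_\ell\le\xi_\ell$. Every query point has $\|Y\|=O(\sqrt n)$. If $Y$ is a query point at level $\ell\ge2$, and $Y'$ is the current query point at level $\ell-1$, then
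\begin{equation}\label{eq:loc}
\|Y-Y'\|_F^2=O(r_\ell s^2),\qquad \#\{i:\ |\lambda_i(Y)|>t_\ell-s\}=O(r_\ell).
\end{equation}
\end{lemma}
\begin{proof}
We show by downward induction that a call starting with $\gap_\ell\le\Gamma_\ell$ ends with $\gap_\ell\le\xi_\ell$, and that the calls it makes start within their own bounds. Level $m+1$ is exact. For $\ell\le m$, abbreviate $\mu=\mu_\ell$, $\nu=\mu_{\ell+1}$, $L=L_\ell$ and $\xi'=\xi_{\ell+1}=a^2\xi_\ell/64$. Let $Z^*$ minimize $\Phi_\ell$, with value $\Phi^*$, and put
\[
E_k=\gap_\ell(Z_k)+\frac\mu2\|V_k-Z^*\|_F^2 .
\]
Strong convexity gives $E_0\le2\Gamma_\ell$. Suppose that $E_k\le3\Gamma_\ell$.

Let $\Psi$ be $\Phi_\ell$ with $g_\ell(Z)$ replaced by $g_\ell(Y)+\langle\nabla g_\ell(Y),Z-Y\rangle+\frac L2\|Z-Y\|_F^2$. It is $\nu$-strongly convex, and $\Phi_\ell\le\Psi\le\Phi_\ell+\frac L2\|\cdot-Y\|_F^2$. Let $Z^\circ$ be its minimizer and $\gap_\Psi=\Psi-\Psi(Z^\circ)$. The difference $\Psi-\Phi_{\ell+1}$ is affine, with gradient of squared norm at most $\xi'$. Since $\nu\ge1$,
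\[
\gap_\Psi(Z)\le\gap_{\ell+1}(Z)+\xi'+\frac\nu4\|Z-Z^\circ\|_F^2\le\gap_{\ell+1}(Z)+\xi'+\tfrac12\gap_\Psi(Z).
\]
The same argument applies with the two functions exchanged, so
\begin{equation}\label{eq:gaps}
\gap_\Psi\le2\gap_{\ell+1}+2\xi',\qquad\gap_{\ell+1}\le2\gap_\Psi+2\xi'.
\end{equation}
Next,
\begin{equation}\label{eq:near}
\frac L2\|Z_k-Y\|_F^2\le\frac\mu2\|Z_k-V_k\|_F^2\le2E_k .
\end{equation}
Thus $\gap_\Psi(Z_k)\le3E_k$, and (\ref{eq:gaps}) gives $\gap_{\ell+1}(Z_k)\le\Gamma_{\ell+1}$. By induction and (\ref{eq:gaps}), the returned point has $\gap_\Psi(Z_{k+1})\le4\xi'$. In particular $\frac\nu2\|Z_{k+1}-Z^\circ\|_F^2\le4\xi'$.

Put $U=aZ^*+(1-a)Z_k$, $x=Z_k-Z^*$ and $v=V_k-Z^*$. We have $U-Y=-a(ax+v)/(1+a)$ and $La^2=\mu(1-a^2)$, hence
\[
\frac L2\|U-Y\|_F^2\le\frac\mu2(1-a)\big(a\|x\|_F^2+\|v\|_F^2\big).
\]
Strong convexity gives $\gap_\ell(U)\le(1-a)\gap_\ell(Z_k)-\frac\mu2a(1-a)\|x\|_F^2$. Adding these,
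\begin{equation}\label{eq:contr}
\Psi(Z^\circ)-\Phi^*+\frac\nu2\|U-Z^\circ\|_F^2\le\Psi(U)-\Phi^*\le(1-a)E_k .
\end{equation}
Now $U-Z_{k+1}=a(Z^*-V_{k+1})$, so $E_{k+1}=\gap_\ell(Z_{k+1})+\frac\nu2\|U-Z_{k+1}\|_F^2$. Using Young's inequality, $\Psi(Z^\circ)\ge\Phi^*$ and (\ref{eq:contr}),
\[
E_{k+1}\le(1+a/2)(1-a)E_k+4\xi'+(1+2/a)4\xi'\le(1-a/2)E_k+16\xi'/a .
\]
Hence $E_k\le(1-a/2)^kE_0+\xi_\ell/2$ for all $k$. This maintains $E_k\le3\Gamma_\ell$ and gives $E_{N_\ell}\le\xi_\ell$, which completes the induction.

We turn to the query points. By (\ref{eq:gaps}) and (\ref{eq:contr}), every $Z$ satisfies
\[
\gap_\ell(Z)\le\gap_\Psi(Z)+E_k\le2\gap_{\ell+1}(Z)+5\Gamma_\ell .
\]
Applying this along the chain of active calls shows that every iterate $Z_k$, at every level, has $\gap_1(Z_k)=O(\Gamma)$. By (\ref{eq:pen}), it has $\sum_jg_j(Z_k)=O(\Gamma)$.

Within a call, $Z_k$, $V_k$ and $Y$ stay at squared distance $O(\Gamma/\mu_\ell)$ from $Z^*$, hence from $Z_0$. All query points are thus within $O(\sqrt\Gamma)$ of the start of the phase, and $\|Y\|=O(\sqrt n)$. For $\ell\ge2$, the point $Z_0$ is an iterate of level $\ell-1$. So $\|Z_0-Y'\|_F^2=O(\Gamma/\mu_\ell)$ by (\ref{eq:near}), and $\dist(Z_0,\mathcal B_{\ell-1})^2=2g_{\ell-1}(Z_0)/L_{\ell-1}=O(\Gamma/\mu_\ell)$. Since $\Gamma/\mu_\ell=O(r_\ell s^2)$, both $\|Y-Y'\|_F^2$ and $\dist(Y,\mathcal B_{\ell-1})^2$ are $O(r_\ell s^2)$. Each eigenvalue of modulus above $t_\ell-s=t_{\ell-1}+s$ contributes at least $s^2$ to the latter.
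\end{proof}

The estimates for a query point use only gradients computed before it, so they are available when we compute the gradient there.

\paragraph{Step 2}
We show that this step costs $\tO(n^2r_\ell^{\omega-2})$. The required accuracy is inverse polynomial in $n+1/\epsilon$, and $\zeta$ denotes a sufficiently small tolerance of that kind. We describe the computation of $(Y-tI)_+$ for $t=t_\ell$; the matrix $-Y$ is treated in the same way. We need three tools.

The first computes $M_+$ for a symmetric matrix $M$ of order $k$. Start from $S=M/\|M\|_F$ and iterate $S\leftarrow S(3I-S^2)/2$. This odd map preserves $[0,1]$, multiplies numbers in $[0,1/2]$ by at least $11/8$, and converges quadratically to $1$ on $[1/2,1]$. After $O(\log(1/\zeta))$ iterations, $M(I+S)/2$ is within $\zeta\|M\|_F$ of $M_+$ in spectral norm. The cost is $\tO(k^\omega)$. This settles level 1, where $r_1\ge n$.

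The second is the range finder of Halko, Martinsson and Tropp \cite[Cor.~10.9]{HMT}. Let $A$ be a real $n\times n$ matrix with singular values $\sigma_j$, and let $4\le k\le n/2$. Let $Q$ be an orthonormal basis for the range of $A$ times a standard Gaussian $n\times2k$ matrix, and $P=QQ^T$. With probability at least $1-6e^{-k}$,
\begin{equation}\label{eq:hmt}
\|(I-P)A\|\le26\,\sigma_{k+1}+12\,k^{-1/2}\Big(\sum_{j>k}\sigma_j^2\Big)^{1/2}.
\end{equation}
We take $k$ to be a large constant times $r_\ell+\log(n+1/\epsilon)$. If this exceeds $n/2$, we take $Q=I$.

The third is a rational filter modeled on Newman's \cite{New}. Put $y=x-t+s/2$, $h_j=2^{j-1}s$, and
\[
f(x)=\prod_{j=0}^{J}\left(\frac{(y+h_j)^2+h_j^2}{(y-h_j)^2+h_j^2}\right)^{q},
\]
where $5^{-q}\le\zeta$ and $2h_J$ exceeds $t$ plus the bound on $\|Y\|$. Both $q$ and $J$ are logarithmic. Each fraction lies in $(0,6]$. It is at least $1$ for $y\ge0$, at most $1$ for $y\le0$, and at most $1/5$ for $h_j\le-y\le2h_j$. On the spectrum of $Y$ we therefore have
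\begin{equation}\label{eq:filter}
f(x)\ge1\ \mbox{ if }x\ge t,\qquad 0<f(x)\le\zeta\ \mbox{ if }x\le t-s .
\end{equation}
The $j$th fraction equals $1+2\,\mathrm{Re}\,(c_j/(x-z_j))$, where $z_j=t-s/2+(1+\mathrm i)h_j$ and $|c_j|=O(h_j)$. Let $\mathcal Z$ contain the points $\pm z_j$ for all levels. It has $\tO(1)$ elements, all at distance at least $s/2$ from the real axis.

With each query point $Y$ at level $\ell$ we store a symmetric $\widetilde Y$ such that $\|Y-\widetilde Y\|\le(\ell-1)s/(4m)$, together with $(\widetilde Y-zI)^{-1}$ for all $z\in\mathcal Z$. At level 1 we take $\widetilde Y=Y$ and invert directly. At level $\ell\ge2$ we apply the range finder to $A=Y-Y'$. By (\ref{eq:hmt}) and (\ref{eq:loc}),
\[
\|A-PAP\|\le2\|(I-P)A\|\le76\|A\|_F/\sqrt k\le s/(4m).
\]
We can thus set $\widetilde Y=\widetilde Y'+PAP$, where $\widetilde Y'$ is the matrix stored with $Y'$. The Woodbury formula updates each inverse in $O(n^2k^{\omega-2})$ operations.

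Since $\|(\widetilde Y-zI)^{-1}(Y-\widetilde Y)\|\le1/2$, the Neumann series for $(Y-zI)^{-1}$ around $\widetilde Y$ converges geometrically. Truncating each series after $O(qJ+\log(1/\zeta))$ terms defines a real matrix $\tilde f$ with $\|\tilde f-f(Y)\|\le\zeta$. We do not form $\tilde f$, but we can apply it to $2k$ vectors in $\tO(n^2k^{\omega-2})$ operations. By (\ref{eq:loc}) and (\ref{eq:filter}), $\sigma_{k+1}(\tilde f)\le2\zeta$. A second use of the range finder, with $A=\tilde f$, gives new $Q$ and $P$ with $\|(I-P)f(Y)\|\le80\sqrt n\,\zeta$.

Let $M=Y-tI$. By (\ref{eq:filter}), $\|f(Y)^{-1}M_+\|_F\le\|M\|_F$, so
\[
\|M_+-PM_+P\|_F\le2\|(I-P)M_+\|_F\le\zeta'\|M\|_F,\qquad\zeta':=160\sqrt n\,\zeta\le1 .
\]
Among positive semidefinite matrices with range in that of $Q$, the nearest to $M$ is $\hat M=Q(Q^TMQ)_+Q^T$. Hence $\|\hat M-M\|_F\le\|M_+-M\|_F+\zeta'\|M\|_F$. As $M_+$ is the projection of $M$ on a convex set containing $\hat M$,
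\[
\|\hat M-M_+\|_F^2\le\|\hat M-M\|_F^2-\|M_+-M\|_F^2\le3\zeta'\|M\|_F^2 .
\]
We evaluate $(Q^TMQ)_+$ with the first tool. For $\zeta$ small enough, this gives the matrix $D$ of step 2 at the stated cost.

\paragraph{Complexity estimate}
In one phase, step 2 is executed $N_1\cdots N_\ell=\tO(\sqrt{\mu_{\ell+1}})$ times at level $\ell$, and $\mu_{\ell+1}=K\Lambda/r_\ell$. The other steps, including soft thresholding, cost $O(n^2)$ each time. Since $1\le r_\ell=O(n)$, the phase costs
\[
\tO\Big(n^2\sqrt{K\Lambda}\,\sum_{\ell=1}^mr_\ell^{\omega-5/2}\Big)
=\tO\Big(\frac{n^{1/(2m)}\,(n^3+n^{\omega+1/2})}{\sqrt\Gamma}\Big).
\]
As $\Gamma=O(n)$, this absorbs the $\tO(n^\omega)$ cost of computing $\bar Z$ and of inverting $X_k$. Each of the $m$ active calls stores $\tO(1)$ matrices. Summing over the phases proves Theorem~\ref{th:cubic}. \qed

\section{Discussion}\label{s:disc}
The table lists operation counts for bounded variances and fixed $\rho$ and $0<\alpha<\beta<\infty$, without logarithmic factors.
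\begin{center}
\begin{tabular}{lcc}
& error $\delta n$, $\delta$ fixed & error $\epsilon$\\ \hline
d'Aspremont, Banerjee and El Ghaoui \cite{dBE} & $n^{3.5}$ & $n^{4.5}/\epsilon$\\
Lu \cite{Lu} & $n^{3.5}$ & $n^4/\sqrt\epsilon$\\
Lu, with fast matrix multiplication & $n^{\omega+1/2}$ & $n^{\omega+1}/\sqrt\epsilon$\\
Theorems \ref{th:linear} and \ref{th:cubic} & $n^2$ & $n^{3+\eta}/\sqrt\epsilon$
\end{tabular}
\end{center}
The last row remains smaller if one uses the value $9/4$ recently announced for the exponent of matrix multiplication \cite{OAI}. Our proofs do not rely on that result.

Both theorems assume bounded variances, which \cite{dBE} and \cite{Lu} do not, and both are stated in exact arithmetic. The exponent of $1/\delta$ in Theorem~\ref{th:linear} is large, so that theorem improves on earlier bounds only when $1/\delta$ is at most a small power of $n$. Theorem~\ref{th:cubic} covers the smaller errors, but its exponent $3+\eta$ requires $\omega\le5/2$. When the eigenvalue bounds are inactive and the solution is well conditioned, linearly convergent methods remain faster at high accuracy. The results are asymptotic, and neither algorithm has been tested numerically.

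\begin{thebibliography}{99}\small
\bibitem{AM} D. Achlioptas and F. McSherry, Fast computation of low-rank matrix approximations, J. ACM 54 (2007).
\bibitem{AK} S. Arora and S. Kale, A combinatorial, primal-dual approach to semidefinite programs, J. ACM 63 (2016).
\bibitem{AMC} Y. Atchad\'e, R. Mazumder and J. Chen, Scalable computation of regularized precision matrices via stochastic optimization, arXiv:1509.00426.
\bibitem{AT} H. Avron and S. Toledo, Randomized algorithms for estimating the trace of an implicit symmetric positive semi-definite matrix, J. ACM 58 (2011).
\bibitem{BH} J. Bunch and J. Hopcroft, Triangular factorization and inversion by fast matrix multiplication, Math. Comp. 28 (1974).
\bibitem{CL} N. Cesa-Bianchi and G. Lugosi, Prediction, Learning, and Games, Cambridge University Press, 2006.
\bibitem{GAMA} O. Dalal and B. Rajaratnam, G-AMA: sparse Gaussian graphical model estimation via alternating minimization, arXiv:1405.3034.
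\bibitem{dA} A. d'Aspremont, Smooth optimization with approximate gradient, SIAM J. Optim. 19 (2008).
\bibitem{dBE} A. d'Aspremont, O. Banerjee and L. El Ghaoui, First-order methods for sparse covariance selection, SIAM J. Matrix Anal. Appl. 30 (2008), 56--66.
\bibitem{dK} A. d'Aspremont and N. El Karoui, A stochastic smoothing algorithm for semidefinite programming, arXiv:1204.0665.
\bibitem{Demp} A. Dempster, Covariance selection, Biometrics 28 (1972).
\bibitem{DHL} Y. Dong, S. Hopkins and J. Li, Quantum entropy scoring for fast robust mean estimation and improved outlier detection, NeurIPS 2019.
\bibitem{FHT} J. Friedman, T. Hastie and R. Tibshirani, Sparse inverse covariance estimation with the graphical lasso, Biostatistics 9 (2008).
\bibitem{GISTA} D. Guillot, B. Rajaratnam, B. Rolfs, A. Maleki and I. Wong, Iterative thresholding algorithm for sparse inverse covariance estimation, arXiv:1211.2532.
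\bibitem{HMT} N. Halko, P.-G. Martinsson and J. Tropp, Finding structure with randomness, SIAM Rev. 53 (2011), 217--288.
\bibitem{QUIC} C.-J. Hsieh, M. Sustik, I. Dhillon and P. Ravikumar, Sparse inverse covariance matrix estimation using quadratic approximation, arXiv:1306.3212.
\bibitem{IMH} O. Ibarra, S. Moran and R. Hui, A generalization of the fast LUP matrix decomposition algorithm and applications, J. Algorithms 3 (1982).
\bibitem{Iva} A. Ivanova et al., Oracle complexity separation in convex optimization, arXiv:2002.02706.
\bibitem{JKLPS} H. Jiang, T. Kathuria, Y. T. Lee, S. Padmanabhan and Z. Song, A faster interior point method for semidefinite programming, FOCS 2020.
\bibitem{LO} G. Lan and Y. Ouyang, Accelerated gradient sliding for structured convex optimization, arXiv:1609.04905.
\bibitem{LP} Y. T. Lee and S. Padmanabhan, An $\widetilde O(m/\varepsilon^{3.5})$-cost algorithm for semidefinite programs with diagonal constraints, COLT 2020.
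\bibitem{Lu} Z. Lu, Smooth optimization approach for sparse covariance selection, SIAM J. Optim. 19 (2009), 1807--1827.
\bibitem{Nes} Y. Nesterov, Introductory Lectures on Convex Optimization, Kluwer, 2004.
\bibitem{New} D. Newman, Rational approximation to $|x|$, Michigan Math. J. 11 (1964).
\bibitem{OAI} OpenAI, An upper bound of 9/4 for the matrix multiplication exponent, preprint, 2026.
\bibitem{Pol} B. Polyak, A general method of solving extremum problems, Soviet Math. Dokl. 8 (1967).
\bibitem{SMG} K. Scheinberg, S. Ma and D. Goldfarb, Sparse inverse covariance selection via alternating linearization methods, NIPS 2010.
\bibitem{Tro09} J. Tropp, Column subset selection, matrix factorization, and eigenvalue optimization, SODA 2009.
\bibitem{Tro12} J. Tropp, User-friendly tail bounds for sums of random matrices, Found. Comput. Math. 12 (2012).
\bibitem{VXXZ} V. Vassilevska Williams, Y. Xu, Z. Xu and R. Zhou, New bounds for matrix multiplication: from alpha to omega, SODA 2024.
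\bibitem{ZFS} R. Zhang, S. Fattahi and S. Sojoudi, Large-scale sparse inverse covariance estimation via thresholding and max-det matrix completion, ICML 2018.
\end{thebibliography}
\end{document}
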